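# Transfer Learning beyond VC Classes: Metric Entropy Bounds the Labels Needed per Task, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Hanneke and Carbonell showed that a prior over a class of VC dimension $d$ is determined by $d$ noise-free labeled examples per task. We show that learning a prior from such short tasks requires neither finite VC dimension nor noise-free labels. Suppose a concept class has an $\varepsilon$-cover of size $N$ under a known data distribution. Then every prior on it can be estimated to Wasserstein error $O(\varepsilon)$ from sufficiently many tasks with $O(\log(N/\varepsilon)\log(1/\varepsilon))$ random labeled examples each, even if each task has its own arbitrary label noise of rate at most $\varepsilon$. For convex sets and for smooth boundaries, this is optimal up to one logarithm, and is smaller by nearly a factor $1/\varepsilon$ than the random sample needed to learn a single target. The proof gives a distribution-free, nearly unbiased estimator of any bounded statistic of a large sample from a few of its labels, when the labels are close to a class of small growth function. We use it to match the label complexity of active learners that know the prior and have a pool of a given size. We also show that, under bounded noise of margin $\gamma\le1/2$ and a known data distribution, the worst-case number of labels per task for VC dimension $d$ is $\Theta((d/\gamma)\log(1/\varepsilon))$.

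## 1 Introduction

A population of learning problems can be easier to understand than any one of its members. Suppose many clinics each need a classifier, and each contributes a handful of labeled cases. No clinic has enough data to learn its own classifier. Together they may still reveal the distribution from which the classifiers are drawn, and a new clinic that knows this distribution can learn with fewer labels.

Yang, Hanneke and Carbonell [YHC13] made this precise. If the targets lie in a class of VC dimension $d$ and the labels are noise-free, the law of $d$ labeled examples from a random task determines the prior. Their proof starts from the fact that any $d+1$ points have a labeling of probability exactly zero. This fact can fail under any amount of label noise. It also fails for the basic nonparametric classes, such as convex sets. In these cases one can fall back on learning each target separately, which takes about $(\ln N)/\varepsilon$ random examples per task when the class has an $\varepsilon$-cover of size $N$ [BI91]. But then the earlier tasks are no longer short.

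We show that the factor $1/\varepsilon$ can be replaced by logarithms, for every concept class and every prior. Up to those logarithms, a task need only contribute as many *randomly placed* labels as there are *bits* in an approximate description of its target. For example, learning one convex set in the unit square, under the uniform distribution, takes $\Omega(\varepsilon^{-3/2})$ random examples or $\Omega(\varepsilon^{-1})$ adaptive queries. An arbitrary distribution over convex sets can be learned from $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ random examples per task, and $\Omega(\varepsilon^{-1/2})$ are necessary.

As in [YHC13], the resource we minimize is the number of labels per task. The number of tasks we use is finite and uniform over the priors considered, but it is large. We make no claim of computational efficiency.

### 1.1 Approximation and Noise

Replacing a class by a finite cover turns approximation error into label noise. Both difficulties therefore reduce to one question. If some member of a small class has error rate at most $\eta$, how many labels of an $n$-point sample must we see in order to estimate statistics of the fully labeled sample with little bias?

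We prove that $O(m\log(e+n/m))$ labels give bias at most $e^{-m}$. Here $m$ is any upper bound on $n\eta$, on $\ln(en)$, and on the logarithm of the growth function. The data distribution and the noise may both vary from task to task.

The estimator restores the missing labels one at a time, using signed weights. Each step is exact unless the current sample contains too many noisy labels. The weights can amplify even a very unlikely failure, and the main work is to prevent this. We do so by letting the tolerated number of noisy labels *grow* as the sample *shrinks*.

### 1.2 Outline of the paper

Section 2 gives definitions and reviews earlier work. Section 3 constructs the estimator just described and proves a lower bound for it. Section 4 applies it to estimating priors, and Section 5 to transfer for active learning. Section 6 treats bounded noise, whose rate need not be small.

## 2 Definitions and Related Work

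Let $\mathcal X$ be a Borel space, $\mathcal Y=\{-1,+1\}$, and $\mathbb C$ a nonempty class of classifiers $h:\mathcal X\to\mathcal Y$. For $x\in\mathcal X^n$, let $\mathbb C|_x\subseteq\mathcal Y^n$ be the set of labelings realized by $\mathbb C$, and let $\Gamma(n)=\max_x|\mathbb C|_x|$ be the growth function. We make the usual measurability assumptions, including measurability of $x\mapsto\mathbb C|_x$, which is automatic for countable classes. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A *task* is a pair $(h,P)$, where $h\in\mathbb C$ is the target and $P$ is a distribution on $\mathcal X\times\mathcal Y$ from which the examples are drawn independently. Its *noise rate* is $\mathrm{er}_P(h)=P(h(X)\ne Y)$. We write $\mathcal P(\mathbb C,\eta)$ for the set of all $P$ such that $\mathrm{er}_P(h)\le\eta$ for some $h\in\mathbb C$. A *population* is a distribution over tasks, and its *prior* $\pi$ is the law of $h$. The learner receives data from $T$ independent tasks.

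In Sections 4 and 6, all tasks share a known marginal $\mathcal D$ on $\mathcal X$. We then put $\rho(h,g)=\mathcal D(h\ne g)$, and let $N(\varepsilon)$ be the least size of a subset of $\mathbb C$ that is an $\varepsilon$-cover under $\rho$. Priors are compared in the Wasserstein distance
$$W(\pi,\pi')=\inf\mathbb E[\rho(h,h')],$$
where the infimum is over couplings of $h\sim\pi$ and $h'\sim\pi'$. We use $W$ because an unrestricted prior cannot in general be estimated in total variation, even when the targets are observed.

Vectors are row vectors, and $e_v$ is the unit vector indexed by $v$. The *$J$-neighborhood* of a set of labelings consists of the labelings within Hamming distance $J$ of it. We use two standard facts. The first is the Chernoff bound
$$\mathbb P(\mathrm{Bin}(j,\eta)\ge J)\le(ej\eta/J)^J\qquad(J\ge j\eta,\ J>0).\tag{1}$$
The second concerns the Hedge algorithm [FS97], which follows each of $N$ experts with probability proportional to $\beta^{\text{its mistakes so far}}$, for a parameter $\beta\in(0,1)$. On any sequence where some expert makes at most $J$ mistakes, its expected number of mistakes is at most
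$$\frac{J\ln(1/\beta)+\ln N}{1-\beta}.\tag{2}$$

### 2.1 Relation to Existing Theoretical Work

The model of tasks drawn from a population goes back to Baxter [Bax97, Bax00]. The closest results to ours are [YHC13] and its sequel [YHC15], which gives convergence rates for smooth priors and an extension to real-valued targets. Both concern noise-free labels and classes of finite combinatorial dimension. They obtain total variation guarantees for restricted families of priors. The algebra behind their identifiability theorem is related to the fact that every function on a finite class of VC dimension $d$ is a polynomial of degree at most $d$ in the labels (see [MR16]).

Aliakbarpour et al. [ABB+24] learn a shared representation from very few examples per task in the realizable case. Their agnostic results use enough examples to evaluate a representation on each individual task.

There is also a literature on mixtures observed through small groups of samples. General mixtures of $N$ distributions need $2N-1$ samples per group to be identifiable [VS19]. For a population of coins tossed $k$ times each, the best worst-case Wasserstein accuracy is of order $1/k$ [TKV17], and related identification limits appear in [LY26]. Since coins have logarithmic metric entropy, our entropy bound does not extend to arbitrary noise. Population recovery [WY16, MS13] reconstructs distributions on binary strings from erased or randomly flipped copies, and uses signed linear estimators as we do. There the noise channel is known. Here it is unknown and may depend on both the point and the task.

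Our proofs borrow Hedge [FS97], the one-inclusion graph predictor [HLW94], and polynomial approximation of the sign function [GSLW19]. The use of prediction bounds to derive structural facts about a class is in the spirit of [Hau95]. The lower bounds use the standard link between linear codes and limited independence, and moment matching by duality as in [LNS99].

## 3 Completing a Task from a Few Labels

Let $(X,Y)\in\mathcal X^n\times\mathcal Y^n$ be a sample of size $n$ from $P$. An *$(n,k)$-completion* is a randomized rule that draws a uniformly random set $S$ of $k$ indices, independently of the sample, observes $X$ and $Y_S$, and outputs a vector $\Phi\in\mathbb R^{\mathcal Y^n}$. By exchangeability, its input amounts to $k$ labeled and $n-k$ unlabeled examples. Its *weight* is the supremum of $\|\Phi\|_1$, and its *bias* under $P$ is
$$\mathbb E\big\|\mathbb E[\Phi\mid X,Y]-e_Y\big\|_1 .$$

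A completion estimates every statistic of the sample at once. If $\psi(X,Y)$ is vector-valued with $\|\psi\|_1\le1$, then
$$\hat\psi=\sum_v\Phi(v)\psi(X,v)\quad\text{satisfies}\quad\|\hat\psi\|_1\le\text{weight},\qquad\|\mathbb E\hat\psi-\mathbb E\psi(X,Y)\|_1\le\text{bias}.\tag{3}$$

As an example, suppose at most one of the $n$ labels is positive. Let $v_0$ be the all-negative labeling, and let $v_i$ be positive only at $i$. Observe one random label $Y_i$. Output $e_{v_0}$ if it is negative, and $ne_{v_i}-(n-1)e_{v_0}$ if it is positive. This rule has bias zero, although it almost never finds the positive point. The following theorem gives a rule of this kind for any class, in the presence of noise.

**Theorem 1.** *Let $\mathbb C$ be any class, $n\in\mathbb N$, $\eta\in[0,1]$, and $m\ge\max\{\ln\Gamma(n),\,n\eta,\,\ln(en)\}$. There is an $(n,k)$-completion with*
$$k\le Cm\ln(e+n/m),$$
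*whose weight is at most $\exp(Cm\ln^2(e+n/m))$ and whose bias is at most $e^{-m}$ under every $P\in\mathcal P(\mathbb C,\eta)$.*

The proof uses three lemmas. Lemma 1 shows that labelings near a small class can be predicted with few mistakes. Lemma 2 turns such a predictor into an exact way of restoring one deleted label. Lemma 3 chains these steps together.

Call $V\subseteq\mathcal Y^j$ *$L$-predictable* if there are probability distributions $p_i(\cdot\mid u)$ on $\mathcal Y$, one for each coordinate $i$ and each labeling $u$ of the other coordinates, such that
$$\sum_{i=1}^j\big(1-p_i(v_i\mid v_{-i})\big)\le L\qquad\text{for all }v\in V.$$

**Lemma 1.** *If $H\subseteq\mathcal Y^j$ is nonempty, $\ln|H|\le m$, and $J,m>0$, then the $J$-neighborhood of $H$ is $(J+\sqrt{2Jm}+m)$-predictable.*

*Proof.* Predict $v_i$ from $v_1,\dots,v_{i-1}$ by Hedge, with the members of $H$ as experts and $1/\beta=1+\sqrt{2m/J}$. Since $\ln(1/\beta)\le(1-\beta^2)/(2\beta)$, the bound (2) is at most
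$$\frac{J(1+\beta)}{2\beta}+\frac m{1-\beta}=J+\sqrt{2Jm}+m.\qquad\square$$

**Lemma 2.** *Suppose $V\subseteq\mathcal Y^j$ is $L$-predictable and $2L<j$. Then there are vectors $R_i(u)\in\mathbb R^{\mathcal Y^j}$ with $\|R_i(u)\|_1\le(1-2L/j)^{-1}$ for all $i$ and $u$, such that*
$$\frac1j\sum_{i=1}^jR_i(v_{-i})=e_v\qquad\text{for all }v\in V.$$

*Proof.* Define $a_i(u)\in\mathbb R^V$ by giving mass $p_i(w_i\mid u)$ to each $w\in V$ with $w_{-i}=u$, and zero to all other $w$. This vector is nonnegative and has total mass at most one. Let $K$ be the $V\times V$ matrix whose row $v$ is $\frac1j\sum_i a_i(v_{-i})$.

The rows of $K$ are nonnegative and sum to at most one, and $K(v,v)\ge1-L/j$. So each row of $I-K$ has $\ell_1$ norm at most $2L/j<1$. Hence $K^{-1}=\sum_{t\ge0}(I-K)^t$ exists, and its rows have norm at most $(1-2L/j)^{-1}$.

Put $R_i(u)=a_i(u)K^{-1}$, extended by zero outside $V$. The norm bound follows, and the average in the statement is row $v$ of $KK^{-1}$. $\square$

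**Lemma 3.** *Let $k<n$. Suppose that for each $j$ with $k<j\le n$ we have numbers $J_j$ and $L_j\le k/2$ such that, for all $x\in\mathcal X^j$, the $J_j$-neighborhood of $\mathbb C|_x$ is $L_j$-predictable. Put*
$$B_j=\prod_{i=j}^n(1-2L_i/i)^{-1}.$$
*Then there is an $(n,k)$-completion of weight at most $\binom nk$ whose bias under every $P\in\mathcal P(\mathbb C,\eta)$ is at most*
$$2\sum_{j=k+1}^nB_j\,\mathbb P(\mathrm{Bin}(j,\eta)>J_j).\tag{4}$$

*Proof.* Draw a uniformly random ordering $i_1,\dots,i_n$ of the indices, and let $S_j=\{i_1,\dots,i_j\}$. For $j>k$, let $V_j\subseteq\mathcal Y^{S_j}$ be the $J_j$-neighborhood of $\mathbb C|_{X_{S_j}}$. Fix the vectors of Lemma 2 for $V_j$ as a function of $S_j$ and $V_j$ only, so that they do not depend on the order within $S_j$. Let $\mathbf R_j$ be the matrix with rows $R_{i_j}(u)$, indexed by $u\in\mathcal Y^{S_{j-1}}$. Define
$$\Phi_j=e_{Y_{S_j}}\mathbf R_{j+1}\cdots\mathbf R_n\qquad(k\le j\le n).$$
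Thus $\Phi_n=e_Y$ and $\|\Phi_{j-1}\|_1\le B_j$. The completion outputs $\Phi_k$, which uses only the labels in $S_k$. Its weight is at most
$$B_{k+1}\le\prod_{j=k+1}^n\frac j{j-k}=\binom nk .$$

Now condition on $X$, $Y$ and $i_{j+1},\dots,i_n$. This fixes $S_j$, $V_j$ and $\mathbf R_{j+1},\dots,\mathbf R_n$, and leaves $i_j$ uniform on $S_j$. If $Y_{S_j}\in V_j$, Lemma 2 shows that $\Phi_{j-1}-\Phi_j$ has conditional mean zero. Otherwise its conditional mean has norm at most $2B_j$. By telescoping and Jensen's inequality, the bias is at most $2\sum_jB_j\,\mathbb P(Y_{S_j}\notin V_j)$.

Finally, fix $h\in\mathbb C$ with $\mathrm{er}_P(h)\le\eta$. If $Y_{S_j}\notin V_j$, then $h$ errs on more than $J_j$ of the $j$ independent examples in $S_j$. This gives (4). $\square$

A constant tolerance $J_j=J$ does not yield Theorem 1. The weights then reach about $(n/k)^{2J}$, which outgrows the tail probabilities. The tolerance must increase as $j$ decreases, but increasing it also increases the weights. The choice below makes the leading terms of these two effects cancel, and leaves a second-order term of the right sign. It relies on the coefficient of $J$ in Lemma 1 being exactly one.

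*Proof (Theorem 1).* Observing all $n$ labels gives weight one and bias zero, so we may assume $m<n$. Put $A=3600$, $\bar s=\ln(en/m)$ and $k=\lceil320Am\bar s\rceil$. For the same reason we may assume $k<n$. For $k<j\le n$, let $s_j=\ln(en/j)\in[1,\bar s]$, and set
$$J_j=Am\big(2s_j-\sqrt{s_j}\big),\qquad L_j=Am\Big(2s_j-\tfrac{19}{20}\sqrt{s_j}\Big).$$
We have
$$\sqrt{2J_jm}+m\le3m\sqrt{As_j}=\tfrac1{20}Am\sqrt{s_j}\qquad\text{and}\qquad2L_j\le4Am\bar s\le k/80 .$$
So Lemma 1 verifies the hypotheses of Lemma 3. The weight is at most $\binom nk\le(en/m)^k$, as required.

To bound $B_j$, use $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$. Since $L_i$ decreases in $i$, comparison with an integral gives
$$\sum_{i=j}^n\frac{2L_i}i\le\frac1{80}+2Am\int_1^{s_j}\Big(2s-\tfrac{19}{20}\sqrt s\Big)ds=\frac1{80}+Am\Big(2s_j^2-\tfrac{19}{15}s_j^{3/2}-\tfrac{11}{15}\Big).$$
This is at most $Am(2s_j^2-\frac54s_j^{3/2})$. Also,
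$$\sum_{i=j}^n\Big(\frac{2L_i}i\Big)^2\le\frac{(2L_j)^2}k\le\frac{2L_j}{80}\le\frac{Ams_j}{20}.$$
Therefore
$$\ln B_j\le Am\Big(2s_j^2-\tfrac65s_j^{3/2}\Big).\tag{5}$$

On the other hand, $j\eta\le me^{1-s_j}$ and $J_j\ge Am\ge e^2m$. So (1) gives
$$\mathbb P(\mathrm{Bin}(j,\eta)>J_j)\le e^{-s_jJ_j}=\exp\Big(-Am\big(2s_j^2-s_j^{3/2}\big)\Big).\tag{6}$$
By (5) and (6), each summand in (4) is at most $e^{-Am/5}$. Since $2n\le e^m$, the bias is at most $2ne^{-720m}\le e^{-m}$. $\square$

### 3.1 How Many Labels a Completion Needs

For a class of VC dimension $d$, Sauer's lemma gives $\ln\Gamma(n)\le d\ln(en)$. Theorem 1 then uses $d+n\eta$ labels, up to logarithmic factors. We now show that both terms are necessary, for every class.

**Lemma 4.** *For every $M\ge1$ there are distributions $\lambda_0,\lambda_1$ on $\mathcal Y^M$ that agree on every set of at most $M/10$ coordinates, and whose supports are at Hamming distance greater than $M/10$.*

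*Proof.* Work in $\mathbb F_2^M$, where a ball of radius $M/10$ has at most $2^{0.47M}$ points. Let $K$ be a maximal linear code with no nonzero word of weight at most $M/10$. By maximality, the balls around $K$ cover the space. Hence $|K|\ge2^{0.53M}$ and $|K^\perp|\le2^{0.47M}$, so the balls around $K^\perp$ miss some point $z$.

Take the uniform distributions on $K^\perp$ and $z+K^\perp$. Each is uniform on any set of at most $M/10$ coordinates, because no nonzero word of $K$ is supported on such a set. $\square$

**Theorem 2.** *Let $\mathcal X$ be infinite and let $\mathbb C$ have VC dimension $d$. Suppose $M=\max\{\min(d,\lfloor n/3\rfloor),\lfloor n\eta/3\rfloor\}\ge1$. Every $(n,k)$-completion of finite weight with bias below $1/2$ throughout $\mathcal P(\mathbb C,\eta)$ has $k>M/10$.*

*Proof.* If $M=\min(d,\lfloor n/3\rfloor)$, use the uniform marginal on $M$ shattered points. Otherwise give $M$ points mass $3/n$ each, and put the remaining mass on one more point, labeled by a fixed member of $\mathbb C$. In both cases each of the $M$ points has mass at least $3/n$, and every labeling of them defines a member of $\mathcal P(\mathbb C,\eta)$.

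Draw this labeling from $\lambda_0$ or from $\lambda_1$. Let $\psi=1$ if the sample is consistent with a word in the support of $\lambda_0$, and $\psi=-1$ otherwise. Under $\lambda_0$ we have $\mathbb E\psi=1$. Under $\lambda_1$, the event $\psi=1$ requires the sample to miss more than $M/10$ of the points. By Markov's inequality this has probability at most $10e^{-3}<1/2$, so $\mathbb E\psi<0$.

If $k\le M/10$, then $\hat\psi$ has the same law in both cases. This contradicts (3). $\square$

## 4 Estimating the Prior

We now fix a known data distribution $\mathcal D$. The next theorem is our main result. It places no condition on the VC dimension, on the prior, or on the form of the noise.

**Theorem 3.** *Let $\varepsilon\in(0,1/4]$, suppose $N(\varepsilon)<\infty$, and put $\ell=\ln(N(\varepsilon)/\varepsilon)$. There is an estimator $\hat\pi$ that uses*
$$k\le C\ell\ln(1/\varepsilon)$$
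*random labeled examples from each of $T\le\exp(C\ell\ln^2(1/\varepsilon))$ tasks, such that $\mathbb E[W(\hat\pi,\pi)]\le9\varepsilon$ for every population whose tasks all have marginal $\mathcal D$ and noise rate at most $\varepsilon$.*

Exponential dependence of $T$ on the entropy cannot be avoided. Estimating an arbitrary prior on a $20\varepsilon$-separated set to accuracy $\varepsilon$ means estimating it in total variation to within $1/10$. This takes a number of tasks proportional to the size of the set, even if the targets are observed.

We state the statistical step separately, since it is used again in Section 6.

**Lemma 5.** *Let $G\subseteq\mathbb C$ be a finite $\varepsilon$-cover, and let $n\ge(\ln|G|)/\varepsilon$ be a positive integer. There is a statistic $\psi$ of $n$ labeled examples, whose values are probability vectors on $G$, with the following properties.*

*(a) If $h\in\mathbb C$, and $\tilde P$ has marginal $\mathcal D$ and $\mathrm{er}_{\tilde P}(h)\le\varepsilon$, then $\mathbb E_{\tilde P^n}\sum_g\psi(g)\rho(g,h)\le7\varepsilon$.*

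*(b) Suppose each task $(h,P)$ is assigned a distribution $\tilde P$ as in (a). Suppose also that a fixed rule computes from the task's data a vector $\hat\psi$ with $\|\hat\psi\|_1\le B$ and $\|\mathbb E[\hat\psi\mid h,P]-\mathbb E_{\tilde P^n}\psi\|_1\le\varepsilon$. Then $T\ge B^2|G|/\varepsilon^2$ tasks suffice for $\mathbb E[W(\hat\pi,\pi)]\le9\varepsilon$.*

*Proof.* Run Hedge on the sample with experts $G$ and $\beta=1/2$, and let $\psi$ be the average of its $n$ distributions over experts. Some member of $G$ has error rate at most $2\varepsilon$ under $\tilde P$. Each of Hedge's distributions is independent of the example on which it is used. So taking expectations in (2) gives
$$\mathbb E\sum_g\psi(g)\,\mathrm{er}_{\tilde P}(g)\le4\varepsilon+\frac{2\ln|G|}n\le6\varepsilon .$$
Part (a) follows from $\rho(g,h)\le\mathrm{er}_{\tilde P}(g)+\mathrm{er}_{\tilde P}(h)$.

For (b), let $\nu$ be the average of $\mathbb E_{\tilde P^n}\psi$ over the population. Part (a) provides a coupling showing that $W(\nu,\pi)\le7\varepsilon$. Let $\hat\nu$ be the average of the $T$ independent vectors $\hat\psi$. By Cauchy–Schwarz,
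$$\mathbb E\|\hat\nu-\nu\|_1\le\varepsilon+B\sqrt{|G|/T}\le2\varepsilon .$$
Let $\hat\pi$ be a probability vector nearest to $\hat\nu$ in $\ell_1$. Since $\rho\le1$,
$$W(\hat\pi,\nu)\le\tfrac12\|\hat\pi-\nu\|_1\le\|\hat\nu-\nu\|_1 .$$
The triangle inequality finishes the proof. $\square$

*Proof (Theorem 3).* Let $G$ be a smallest $\varepsilon$-cover, and put $n=\lceil\ell/\varepsilon\rceil$. Every task has $P\in\mathcal P(G,2\varepsilon)$. Since $\ell\ge1$ and $n\le2\ell/\varepsilon$, Theorem 1 applies to the class $G$ with $\eta=2\varepsilon$ and $m=4\ell$. It gives a completion with $k\le C\ell\ln(1/\varepsilon)$, weight $B\le\exp(C\ell\ln^2(1/\varepsilon))$, and bias at most $\varepsilon$. The estimator draws the $n-k$ unlabeled points from $\mathcal D$ itself. Now apply (3) and Lemma 5(b), with $\tilde P=P$. $\square$

### 4.1 Examples: Convex Sets and Smooth Boundaries

Entropy is not a lower bound for every class, since $d$ noise-free labels identify a prior on a VC class [YHC13]. It does give the right order, up to a logarithm, when the entropy is witnessed by a hypercube.

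Say that $\mathbb C$ *contains an $M$-cube of mass $w$* if there are disjoint sets $A_1,\dots,A_M$ of mass $w/M$ each, and classifiers $h_\sigma\in\mathbb C$ for $\sigma\in\mathcal Y^M$, such that $h_\sigma=\sigma_i$ on $A_i$ and all the $h_\sigma$ agree elsewhere.

**Theorem 4.** *Suppose $\mathbb C$ contains an $M$-cube of mass $w$. Any estimator that uses at most $M/10$ labels per task has $\mathbb E[W(\hat\pi,\pi)]\ge w/20$ for some noise-free population. This holds for any number of tasks, even if the labels are requested adaptively.*

*Proof.* Let $\pi_b$ be the law of $h_\sigma$ for $\sigma\sim\lambda_b$. By Lemma 4, $W(\pi_0,\pi_1)\ge w/10$. Any fixed sequence of requests and answers constrains at most $M/10$ coordinates of $\sigma$ in each task, so it has the same probability under both priors. Thus $\hat\pi$ has the same law in both cases, and the triangle inequality gives the claim. $\square$

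**Corollary 1.** *Let $\mathcal D$ be uniform on $[0,1]^p$, with $p\ge2$. Let $\mathbb C$ be either the class of closed convex sets, with $a=(p-1)/2$, or the class of regions below the graph of a $[0,1]$-valued function in a fixed Hölder ball of smoothness $\alpha$, with $a=(p-1)/\alpha$. As $\varepsilon\to0$, the least number of labels per task with which all priors can be estimated to expected error $\varepsilon$, from a finite number of noise-free tasks, is*
$$\Omega(\varepsilon^{-a})\qquad\text{and}\qquad O(\varepsilon^{-a}\log(1/\varepsilon)).$$

*Proof.* In both cases $\ln N(\varepsilon)=O(\varepsilon^{-a})$ [Bro76, KT61], so Theorem 3 gives the upper bound.

A ball has order $t^{-(p-1)/2}$ disjoint congruent caps of height $t$, with total volume of order $t$. Removing any subfamily of them leaves a convex set. Likewise, a Hölder ball contains all sums of subfamilies of order $t^{-(p-1)/\alpha}$ congruent bumps with disjoint supports and height of order $t$. Their total volume is again of order $t$. Apply Theorem 4 with $t$ a large multiple of $\varepsilon$. $\square$

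The same cubes show that learning one target from random examples requires $\Omega(\varepsilon^{-a-1})$ of them, since a constant fraction of the cells must be hit. For planar convex sets, adaptive queries cannot get below $\Omega(1/\varepsilon)$, since the target may be any one of order $1/\varepsilon$ disjoint small squares.

## 5 Transfer Learning

In this section the marginal on $\mathcal X$ may vary between tasks. We compete with active learners that know the population and have a pool of $n$ unlabeled points. Such a learner requests labels from its pool one at a time, decides for itself when to stop, and returns a classifier.

For a population $Q$, let $\mathrm{err}(\mathcal A,Q)$ be the expected error rate of a learner $\mathcal A$ on a new task, and let $SC(\mathcal A,Q)$ be its expected number of label requests. The benchmark is
$$SC_n(\varepsilon,Q)=\inf\{SC(\mathcal A,Q):\mathrm{err}(\mathcal A,Q)\le\varepsilon\}.$$
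Let $Q^{(n+1)}$ be the law of $n+1$ labeled examples from a random task. Let $\mathcal Q$ be a known family of populations for which these laws are totally bounded in total variation. The following algorithm uses a confidence parameter $\delta\in(0,1)$ and a bound $\eta$ on the noise rates. Put
$$\tau=\frac\delta{8n},\qquad m=\max\Big\{\ln\Gamma(n+1),\ (n+1)\eta,\ \ln\frac{8(n+1)}\delta\Big\}.$$

**Algorithm 1.** Choosing an active learner from short tasks.

1. Choose $Q_1,\dots,Q_M\in\mathcal Q$ whose laws $Q_i^{(n+1)}$ form a $\tau$-cover.
2. For each $i$ with $SC_n(\varepsilon+\tau,Q_i)<\infty$, choose $\mathcal A_i$ with $\mathrm{err}(\mathcal A_i,Q_i)\le\varepsilon+\tau$ and $SC(\mathcal A_i,Q_i)\le SC_n(\varepsilon+\tau,Q_i)+n\tau$.
3. For a labeled sample of size $n+1$, let $\psi_i$ be the probability that $\mathcal A_i$, run on the first $n$ examples, misclassifies the last. Let $\psi_i'$ be its expected number of requests divided by $n$.
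4. Apply the completion of Theorem 1 to each of $T$ tasks, and average the resulting estimates (3) of each $\psi_i$ and $\psi_i'$.
5. Among the $\mathcal A_i$ with estimated error at most $\varepsilon+4\tau$, return one with the least estimated number of requests. If there is none, return any learner.

**Theorem 5.** *Suppose every task of every population in $\mathcal Q$ has $P\in\mathcal P(\mathbb C,\eta)$. Algorithm 1 uses $n+1$ points from each task, of which at most $Cm\ln(e+n/m)$ are labeled. There is a finite $T$ such that, for every $Q\in\mathcal Q$ with $SC_n(\varepsilon,Q)<\infty$, with probability at least $1-\delta$ the returned learner $\hat{\mathcal A}$ satisfies*
$$\mathrm{err}(\hat{\mathcal A},Q)\le\varepsilon+\delta\qquad\text{and}\qquad SC(\hat{\mathcal A},Q)\le SC_n(\varepsilon,Q)+\delta .$$

The candidate learners may request far more labels than any earlier task contains. Their accuracy is verified without running any of them to completion on real labels.

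For noise-free tasks with a common marginal $\mathcal D$, and a class with finite covers at all scales, $\mathcal Q$ may contain *all* priors. Indeed, moving each target by at most $t$ changes $Q^{(n+1)}$ by at most $(n+1)t$, and the priors on a finite $t$-cover form a compact simplex. In this case we apply the theorem with an $\eta$-cover in place of $\mathbb C$. Take $\eta\le1/4$, $\ell=\ln(N(\eta)/\eta)$, $n=\lceil\ell/\eta\rceil$ and $\delta=\eta$. Then $O(\ell\ln(1/\eta))$ labels per task suffice, and Lemma 5(a) shows that the benchmark is finite whenever $\varepsilon\ge7\eta$. Unlike the benchmark of [YHC13], ours limits the pool to $n$ points.

### 5.1 Proof of Theorem 5

The label bound comes from Theorem 1, which also gives bias at most $e^{-m}\le\tau$. Let $B$ be the weight of the completion, and take $T\ge2B^2\tau^{-2}\ln(4M/\delta)$. By (3), Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate in step 4 is within $2\tau$ of the mean of its statistic under $Q^{(n+1)}$. Assume this event occurs.

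Choose $i$ with $Q_i^{(n+1)}$ within $\tau$ of $Q^{(n+1)}$. Passing between these two populations changes any learner's error by at most $\tau$, and its expected number of requests by at most $n\tau$. Hence $SC_n(\varepsilon+\tau,Q_i)\le SC_n(\varepsilon,Q)+n\tau$. So $\mathcal A_i$ is defined, and
$$\mathrm{err}(\mathcal A_i,Q)\le\varepsilon+2\tau,\qquad SC(\mathcal A_i,Q)\le SC_n(\varepsilon,Q)+3n\tau .$$
It follows that $\mathcal A_i$ is eligible in step 5. The returned learner therefore has error at most $\varepsilon+6\tau$, and makes at most $SC_n(\varepsilon,Q)+7n\tau$ requests in expectation. $\square$

## 6 Application to Bounded Noise

Theorem 3 gives accuracy of the order of the noise rate. We now allow a large noise rate and ask for arbitrary accuracy. Fix a known $\mathcal D$. A task $(h,P)$ with this marginal has *margin $\gamma$* if its regression function $f(x)=\mathbb E[Y\mid X=x]$ satisfies $h(x)f(x)\ge\gamma$ for all $x$. This is bounded, or Massart, noise. The function $f$ is otherwise arbitrary, and may differ between tasks with the same target.

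**Theorem 6.** *Let $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1/4]$, and consider populations whose tasks all have margin $\gamma$.*

*(a) If $\mathbb C$ has VC dimension $d\ge1$, there are a finite $T$ and an estimator using at most $C(d/\gamma)\ln(1/\varepsilon)$ random labeled examples per task, such that $\mathbb E[W(\hat\pi,\pi)]\le9\varepsilon$ for every such population. For any class with finite covers at all scales, the same holds with $C\gamma^{-1}\ln(N(\varepsilon)/\varepsilon)\ln^2(1/\varepsilon)$ examples per task.*

*(b) For every $d\ge1$ and $\varepsilon\le c$, there are a class of VC dimension $d$ and a distribution $\mathcal D$ for which any estimator using at most $c(d/\gamma)\ln(1/\varepsilon)$ labels per task has $\mathbb E[W(\hat\pi,\pi)]>\varepsilon$ for some such population. This holds for any number of tasks, even with adaptive requests.*

Thus, in the worst case over classes and data distributions, bounded noise multiplies the $d$ labels of [YHC13] by a factor of exact order $\gamma^{-1}\log(1/\varepsilon)$.

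### 6.1 The Upper Bound

We first reduce the noise rate, and then apply a completion.

**Lemma 6.** *Suppose $\mathbb C$ has finite covers at all scales, and let $\eta\in(0,1/4]$. There are $r\le C\gamma^{-1}\ln(1/\eta)$ and a bounded function $\hat f$, of a point $x$ and $r$ labeled examples, with the following property. For every task $(h,P)$ of margin $\gamma$, the function $\tilde f(x)=\mathbb E_{P^r}\hat f(x)$ is the regression function of a distribution $\tilde P$ with marginal $\mathcal D$ and $\mathrm{er}_{\tilde P}(h)\le\eta$.*

*Proof.* Put $t=\eta/10$. By [GSLW19, Lemma 25], there is an odd polynomial $q(z)=\sum_{i\le r}q_iz^i$ of degree $r\le C\gamma^{-1}\ln(1/\eta)$, with $|q|\le1$ on $[-1,1]$ and $q\ge1-t$ on $[\gamma/2,1]$.

Partition $\mathcal X$ into finitely many cells according to the labels assigned by a finite $\gamma t$-cover, and ignore cells of mass zero. For $x$ in a cell $A$, define
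$$U_l=\frac{Y_l\,\mathbb 1[X_l\in A]}{\mathcal D(A)},\qquad\hat f(x)=\sum_{i\le r}q_iU_1\cdots U_i .$$
Then $\tilde f(x)=q(\bar f_A)\in[-1,1]$, where $\bar f_A$ is the mean of $f$ on $A$.

Let $g$ be a member of the cover with $\rho(g,h)\le\gamma t$. It is constant on each cell. The cells in which $g$ and $h$ disagree on more than a $\gamma/4$ fraction have total mass at most $4t$. On every other cell,
$$g\bar f_A\ge\gamma(1-\gamma/4)-\gamma/4\ge\gamma/2,$$
so $g\tilde f\ge1-t$ there. Hence $\mathrm{er}_{\tilde P}(h)\le\gamma t+4t+t/2\le\eta$. $\square$

**Lemma 7.** *If $\mathbb C$ has VC dimension $d\ge1$, $n>20d$ and $\eta\le(d/n)^{24}$, there is an $(n,20d)$-completion of finite weight with bias at most $d/n$ on $\mathcal P(\mathbb C,\eta)$.*

*Proof.* By Sauer's lemma, the $d$-neighborhood of any $\mathbb C|_x$ realizes at most
$$\Big(\sum_{i\le d}\binom{10d}i\Big)^2\le2^{9.4d}$$
patterns on any $10d$ coordinates. Its VC dimension is therefore below $10d$. The one-inclusion graph predictor makes at most as many leave-one-out mistakes as the VC dimension [HLW94], so this neighborhood is $10d$-predictable.

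Apply Lemma 3 with $J_j=d$, $L_j=10d$ and $k=20d$. Then $B_j\le(n/d)^{20d}$. By (1) and the inequality $2ne^d\le(n/d)^{2d}$, the bias is at most
$$2n(n/d)^{20d}(en\eta/d)^d\le\big((n/d)^{23}\eta\big)^d\le d/n.\qquad\square$$

*Proof (Theorem 6(a)).* For a VC class, $\ln N(\varepsilon)\le Cd\ln(1/\varepsilon)$ [Hau95]. So we may choose $n=\lceil Cd/\varepsilon^2\rceil>20d$ large enough for Lemma 5. Apply Lemma 6 with $\eta=(d/n)^{24}\le\varepsilon$, which gives $r\le C\gamma^{-1}\ln(1/\varepsilon)$. By Lemma 7 and (3), a bounded randomized function $\hat\psi(X,Y_S)$ of $20d$ labels from $\tilde P$ estimates $\mathbb E_{\tilde P^n}\psi$ with bias at most $\varepsilon$.

We have no labels from $\tilde P$, but we can reproduce this expectation. Draw $X\sim\mathcal D^n$ and the randomness of the completion. For each $i\in S$, compute $\hat f_i$ from a separate group of $r$ examples from $P$. Output
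$$\sum_{y\in\mathcal Y^S}\hat\psi(X,y)\prod_{i\in S}\frac{1+y_i\hat f_i(X_i)}2 .$$
This vector is bounded. By independence of the groups, its mean equals the mean of $\hat\psi$ under $\tilde P$. It uses $20dr$ labeled examples, and Lemma 5(b) gives the first claim.

For the second claim, apply Lemma 6 with $\eta=\varepsilon$, and use the completion from the proof of Theorem 3 in the same way. $\square$

### 6.2 The Lower Bound

Let $I=[\gamma,1]$ and $E=I\cup(-I)$. For even $M$, fix signs $\xi_1,\dots,\xi_M\in\mathcal Y$ that sum to zero. The next lemma hides the location of one positive point among $M$ noisy ones.

**Lemma 8.** *Let $M\ge C$ be even, and put $r=\lfloor c\gamma^{-1}\ln M\rfloor$. There are distributions $\mu_{+1},\mu_{-1}$ on vectors $f\in E^M$ with at most one positive coordinate, such that:*

*(i) they give the same mean to every polynomial of degree at most $r$;*

*(ii) under $\mu_\sigma$, with probability at least $0.99$, there is a positive coordinate $j$ and it has $\xi_j=\sigma$.*

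*Proof.* Put $\kappa=1/200$. We first show that no real polynomial $q$ of degree at most $r$ satisfies
$$|q-1|\le1-\kappa\ \text{ on }I\qquad\text{and}\qquad|q|\le M^{-1/2}\ \text{ on }-I.\tag{7}$$
Suppose $q$ does, and write $q(z)=u(z^2)+zv(z^2)$. Then $|u|\le2$ and $|v|\le2/\gamma$ on $[\gamma^2,1]$. Bernstein's lemma [Ran95] says that a polynomial of degree at most $r$, bounded by one on $[-1,1]$, is bounded by $(|w|+|w^2-1|^{1/2})^r$ at any complex $w$. If $|z|\le3\gamma$, the increasing affine map from $[\gamma^2,1]$ onto $[-1,1]$ sends $z^2$ to within $27\gamma^2$ of $-1$. It follows that $|q(z)|\le8e^{Cr\gamma}$ on the disc $|z|\le3\gamma$.

Slit this disc along $[-2\gamma,-\gamma]\subseteq-I$, and let $\omega$ be the harmonic measure of the slit seen from $\gamma$. By scaling, $\omega$ is a positive absolute constant. Since $\ln|q|$ is subharmonic,
$$\kappa\le|q(\gamma)|\le M^{-\omega/2}\big(8e^{Cr\gamma}\big)^{1-\omega}.$$
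Thus $\ln M\le C(1+r\gamma)$. This is false for suitable constants in the statement of the lemma, so (7) is impossible.

Equip the continuous functions on $E$ with the norm
$$\max\Big\{(1-\kappa)^{-1}\sup_I|g|,\ \sqrt M\sup_{-I}|g|\Big\}.$$
We have shown that $\mathbb 1_I$ is at distance greater than one from the polynomials of degree at most $r$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\zeta$ on $E$ that annihilates these polynomials and satisfies
$$\zeta(I)>(1-\kappa)|\zeta|(I)+M^{-1/2}|\zeta|(-I).$$
Normalize so that $|\zeta|(I)=1$. Then $\zeta(I)>1-\kappa$ and $b:=|\zeta|(-I)<\kappa\sqrt M$. Also $b>0$, since $\zeta(E)=0$. Let $\nu$ be the restriction of $|\zeta|/b$ to $-I$, and write the restriction of $\zeta$ to $-I$ as $b\theta\nu$, where $\theta$ takes values $\pm1$. Define
$$\mu=\frac1M\sum_{j=1}^M\xi_j\;\nu^{\otimes(j-1)}\otimes\zeta\otimes\nu^{\otimes(M-j)}.$$
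This signed measure annihilates polynomials of degree at most $r$. It is supported on vectors with at most one positive coordinate.

The vectors with exactly one positive coordinate have $|\mu|$-mass one. On $(-I)^M$, the density of $\mu$ with respect to $\nu^{\otimes M}$ is $\frac bM\sum_j\xi_j\theta(f_j)$. This density has mean zero and variance at most $b^2/M\le\kappa^2$. Hence $|\mu|(E^M)\le1+\kappa$.

The positive and negative parts of $\mu$ have equal mass, which is at most $(1+\kappa)/2$. Normalize them to obtain $\mu_{+1}$ and $\mu_{-1}$. Then (i) holds. The event in (ii) has $\mu$-measure $\sigma\zeta(I)/2$, so its probability under $\mu_\sigma$ is at least $(1-\kappa)/(1+\kappa)\ge0.99$. $\square$

*Proof (Theorem 6(b)).* Let $M$ be the largest even integer at most $1/(30\varepsilon)$, and take $r$ from Lemma 8. Let $\mathcal D$ be uniform on $d$ blocks of $M$ points each. Let $\mathbb C$ consist of the classifiers with at most one positive point in each block. Its VC dimension is $d$.

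For $b\in\{0,1\}$, define a population as follows. Draw $\sigma\sim\lambda_b$, using Lemma 4 with length $d$. Given $\sigma$, draw the regression function on block $i$ from $\mu_{\sigma_i}$, independently across blocks. Let $h=\mathrm{sign}(f)$. Every such task has margin $\gamma$. Call the resulting prior $\pi_b$.

Suppose at most $k\le(r+1)d/10$ labels are requested from each task, and fix a sequence of requests and answers. Its likelihood within one task is a product of at most $k$ factors $(1+yf(x))/2$. At most $d/10$ blocks contribute more than $r$ factors. By Lemma 8(i), the expected likelihood given $\sigma$ depends only on the $\sigma_i$ for those blocks. By Lemma 4, its mean is the same for $b=0$ and $b=1$. So the two populations give the same law to the observations.

It remains to separate the priors. Let $z_i(h)=\xi_j$ if $h$ is positive at point $j$ of block $i$, and $z_i(h)=0$ if it is negative throughout that block. Let $F(h)$ be the Hamming distance from $z(h)$ to the support of $\lambda_0$. Then
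$$|F(h)-F(h')|\le dM\rho(h,h').$$
By Lemma 8(ii), $z(h)$ differs from $\sigma$ in at most $0.01d$ coordinates in expectation. Hence $\mathbb E_{\pi_0}F\le0.01d$ and $\mathbb E_{\pi_1}F\ge0.09d$. Therefore $W(\pi_0,\pi_1)\ge0.08/M>2\varepsilon$, and the estimator has expected error greater than $\varepsilon$ on one of the two populations. $\square$

## 7 Conclusions

Under a known data distribution, the number of labels per task needed to estimate a prior is bounded by the metric entropy of the class, up to logarithms. This remains true when every task has arbitrary label noise at a rate comparable to the desired accuracy. Tasks of this length also suffice to choose a nearly optimal active learner for a pool of the corresponding size. Under bounded noise, we determined the worst-case number of labels per task for VC classes up to constants.

Three questions remain open. We do not know whether the logarithm in Corollary 1 is necessary. Our bounds on the number of tasks are not known to be optimal. Finally, our noise conditions apply to every task, and we have not treated populations whose noise rate is small only on average.
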